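# LOCKED BELIEFS AND MODEL VALIDATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the model validation process of Cho and Kasa (2015) can select a model when the critical value stays fixed as the gain $\epsilon$ falls. We study constant gain algorithms with light-tailed, nondegenerate martingale noise, monitored by tests of coefficient stability. A model with Lipschitz mean dynamics is rejected after $O(1/\epsilon)$ periods of testing on average. With finitely many policy options, a false model can instead lock its estimates at a stable point of indifference. It then survives for $\exp(c/\sqrt\epsilon)$ periods and displaces every model of the first kind. For linear Gaussian models that estimate intercepts and have a positive definite error in the policy multiplier, we find the exact survival exponent. With quadratic costs, we also show that locking does not disappear as the policy grid becomes fine.

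JEL Classification Numbers: C120, D830, E590

*Even a stopped clock is right twice a day.* – Proverb

## 1. Introduction

Should a policymaker trust a model because its estimated coefficients have stayed put? Cho and Kasa (2015), henceforth CK, study an agent who keeps a model until a test rejects it, and then draws another. They conclude that as the gain $\epsilon$ vanishes, the model with the largest large deviations rate function is used almost always.

Two premises support this conclusion. First, rejections are large deviations. For a test on the coefficients, this means that the $\chi^2$ critical value grows like $1/\epsilon$, so selection takes exponentially long. Second, each model's mean dynamics are Lipschitz. We show that, for the algorithms studied here, the critical value cannot be held fixed under the second premise. Without that premise, selection can be fast at any fixed critical value. The models selected this way are false.

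**1.1. A Motivating Example.** A central bank chooses easy money ($x=0$) or tight money ($x=1$). Inflation is $\pi_{n+1}=\frac32-2x_n+v_{n+1}$, with standard normal shocks, and the loss is $\pi^2+x$. Tight money is optimal.

The bank has two models of the form $\pi=\beta-\gamma x+v$. Each fixes $\gamma$ and estimates $\beta$ with gain $\epsilon$. The true model has $\gamma=2$. The skeptical model has $\gamma=1$, and so understates the power of policy. A model is rejected when its estimate is more than $\sqrt{\theta\epsilon}$ from its equilibrium value.

The true model's estimate has fluctuations of order $\sqrt\epsilon$, so it is rejected after $O(1/\epsilon)$ periods. The skeptical model recommends tight money when $\beta>1$ and easy money when $\beta<1$. Writing $Y_n=(\beta_n-1)/\epsilon$, its estimate obeys
$$Y_{n+1}=(1-\epsilon)Y_n-\tfrac12\operatorname{sign}(Y_n)+v_{n+1}.$$
Its forecast is biased under both policies, and each bias pushes the estimate back to 1. The fluctuations are now of order $\epsilon$, far inside the acceptance region. Policy alternates between stop and go, and the model lasts for $\exp[(1+o(1))\sqrt{\theta/\epsilon}]$ periods. We call such a model *locked*.

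**1.2. Lessons.** The first lesson is a limit on smooth models. At a fixed critical value they survive $O(1/\epsilon)$ periods of testing, so none is dominant. The same is true of any model with $d$ coefficients that has at most $d$ optimal actions at each equilibrium (Proposition 4.1).

Second, a stable tie among $d+1$ actions produces a lifetime of $\exp(c/\sqrt\epsilon)$. Locked models then displace all models of the first kind, and the agent reaches one after a bounded expected number of rejections (Propositions 4.2 and 4.3). With Gaussian shocks and bounded expected scores, no longer order of lifetime is possible (Proposition 4.4).

Third, in the linear Gaussian class of Section 5 the survival exponent can be found exactly, even without a potential function (Proposition 5.3). It is at most twice the model's smallest forecast bias across the extreme actions in the tie. A large exponent therefore requires a poor fit.

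Fourth, locking is not a knife-edge case. In the same class, with quadratic costs, the probability of locking converges to an explicit positive number as the policy grid is refined. With a continuous instrument the probability is zero (Proposition 6.1).

Section 2 discusses scope, and Section 3 sets up the framework. Section 4 contains the general results, and Section 5 the linear Gaussian case. Section 6 gives two applications. Sections 7 and 8 discuss earlier work and conclude. The longer proofs are in the appendices.

## 2. Overview

**2.1. Specification Testing.** When CK compute and compare rate functions, they let a model be rejected when its coefficients leave a neighborhood of equilibrium (their Sections 5.5 and 6; we use the numbering of the June 2014 version). We study this escape test, and two tests that do not require knowing the equilibrium. One is a constant gain version of the fluctuation test of Chu, Stinchcombe, and White (1996). The other squares a discounted sum of scores, in the spirit of Benveniste, Métivier, and Priouret (1990).

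All three monitor the model's own orthogonality conditions. An econometrician who regressed residuals on policy would expose the skeptical model of Section 1.1. Our results do not cover such tests, nor the average of squared scores in CK's equation (4.11).

**2.2. Algorithms.** We allow discontinuous policy, which CK's Assumption 3.3 excludes. In other respects our setting is narrower. Scores have martingale noise, any weighting matrix is fixed, and there are no endogenous state variables. Least squares estimation of intercepts, as in CK's vertical Phillips curve, fits exactly.

## 3. A General Framework

The model class is finite, and we suppress the model index. A model has $d$ coefficients and a finite set $\mathcal A$ of actions. Action $a$ has perceived payoff $U_a(\beta)$ and true expected score $g_a(\beta)$. While the model is in use,
$$\beta_{n+1}=\beta_n+\epsilon\,[g_{a_n}(\beta_n)+v_{n+1}],\qquad a_n\in\mathcal A(\beta_n):=\arg\max_a U_a(\beta_n).\tag{3.1}$$
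Ties are broken in any adapted way. Continuous instruments are absorbed into $g_a$, so a smooth model is the case $|\mathcal A|=1$.

**Assumption 3.1.** *Each $U_a$ is continuously differentiable. Each $g_a$ is Lipschitz with constant $\Lambda\ge1$, and $\beta\cdot g_a(\beta)\le0$ for all sufficiently large $|\beta|$.*

**Assumption 3.2.** *There are positive constants $\sigma,c_0,C_0$ such that $E_nv_{n+1}=0$, $E_nv_{n+1}v_{n+1}'\ge\sigma^2I$, and $E_ne^{c_0|v_{n+1}|}\le C_0$.*

The letters $c$ and $C$ denote positive constants that do not depend on $\epsilon$.

**3.1. Mean Dynamics and Equilibria.** The mean dynamics are
$$\dot\beta\in G(\beta):=\operatorname{conv}\{g_a(\beta):a\in\mathcal A(\beta)\}.\tag{3.2}$$
An *equilibrium* is a point $\beta^*$ with $0\in G(\beta^*)$. Magnifying a neighborhood of $\beta^*$ gives the *tangent dynamics*
$$\dot y\in G_0(y):=\operatorname{conv}\Big\{g_a(\beta^*):a\in\arg\max_{a'\in\mathcal A(\beta^*)}\nabla U_{a'}(\beta^*)\cdot y\Big\}.\tag{3.3}$$
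Fix a compact set $\mathcal B$ of initial estimates.

**Definition 3.3.** *A model is **loose** if, for each equilibrium $\beta^*$ and each $\beta$ near it, the points $g_a(\beta)$, $a\in\mathcal A(\beta^*)$, lie in some affine hyperplane.*

*A model is **locked** at an equilibrium $\beta^*$ if:*

*(i) the solutions of (3.2) that start in $\mathcal B$ converge uniformly to $\beta^*$;*

*(ii) there is a $T$ such that every solution of (3.3) with $|y(0)|\le1$ has $y(t)=0$ for $t\ge T$.*

A model with at most $d$ optimal actions at each equilibrium is loose. In particular, every smooth model is loose. A model that is correct at $\beta^*$ has $g_a(\beta^*)=0$ for all $a$, so it cannot be locked there.

The next lemma gives a simple test for (ii). When $d=1$, it says that each of the two tied actions produces data that favor the other.

**Lemma 3.4.** *Suppose $\mathcal A(\beta^*)$ has $d+1$ elements, and $\sum_ap_ag_a(\beta^*)=0$ for a strictly positive probability vector $p$ on this set. Suppose also that*
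$$\sum_{a,a'}z_az_{a'}\,\nabla U_a(\beta^*)\cdot g_{a'}(\beta^*)<0\quad\text{whenever }z\ne0\text{ and }\sum_az_a=0.$$
*Then (ii) holds.*

*Proof.* Evaluate gradients at $\beta^*$, and let $h(y)=\max_a(\nabla U_a-\sum_{a'}p_{a'}\nabla U_{a'})\cdot y$. The inequality makes the gradients affinely independent, so $h(y)\ge c|y|$. Along a solution, $\dot y=\sum_as_ag_a(\beta^*)$, where $s$ is a probability vector on the maximizers. For almost every $t$, the derivative of $h(y)$ equals that of each maximizing term. It is therefore the displayed form at $z=s-p$. If $y\neq0$, some action is not a maximizer, so $|z|\ge\min_ap_a$. Thus $h$ falls at a rate bounded away from zero whenever it is positive. □

**3.2. Model Validation.** An *epoch* starts when a model is adopted. Its estimate $\beta_0\in\mathcal B$ may depend on the past in any way. For example, idle models may be updated and then projected onto $\mathcal B$.

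The model is given a grace period of $N$ dates, where $\epsilon N\to\infty$ and $N\le\epsilon^{-2}$. This plays the role of CK's initially tolerant threshold. The model is rejected at date $N+\tau$ of the epoch, where
$$\tau=\min\{n\ge0:|\beta_{N+n}-b|>r\}.\tag{3.4}$$
In the *escape test*, $b$ is a designated equilibrium, namely $\beta^*$ for a locked model. In the *fluctuation test*, $b=\beta_N$. Write
$$\theta=r^2/\epsilon,\qquad \ell=r/\epsilon=\sqrt{\theta/\epsilon}.$$
A conventional test holds the critical value $\theta$ fixed. CK hold $r$ fixed.

**3.3. Model Selection.** After a rejection, each model is drawn with conditional probability at least $p_0>0$. Lower and upper bounds on a *long-run share* refer to the lower and upper limits of the fraction of dates in use, and hold almost surely. A model is *dominant* if its share tends to one as $\epsilon\to0$.

## 4. Analysis

Assumptions 3.1 and 3.2 are maintained. Sections 4.1–4.4 apply to both tests in (3.4).

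**4.1. Loose Models.** In a loose model there is always a direction in which changes of policy do not resist the noise.

**Proposition 4.1.** *For a loose model there are $C,r_0>0$ with the following property. If $r\le r_0$ and $\epsilon$ is small, then at any date after the grace period the conditional expected time to rejection is at most $\epsilon^{-1}e^{C(1+\theta)}$.*

*Proof.* See Appendix A. □

To keep a loose model for $M/\epsilon$ periods of testing, the agent therefore needs a critical value at least of order $\log M$.

**4.2. Locked Models.**

**Proposition 4.2.** *For a locked model there are $c,r_0>0$ with the following property. Suppose $r\le r_0$ and $\ell/\log(1/\epsilon)\to\infty$. For small $\epsilon$ and every $\beta_0\in\mathcal B$, with probability at least $1-e^{-c\ell}$,*
$$|\beta_n-\beta^*|\le r/2\quad\text{for all }N\le n\le N+e^{c\ell}.$$
*On this event $\tau>e^{c\ell}$.*

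*Proof.* See Appendix B. □

**4.3. Dominant Models.**

**Proposition 4.3.** *Suppose each model is either loose or locked.*

1. *If $\theta$ is fixed and all models are loose, each has long-run share at least $p_0-o(1)$. With two or more models, none is dominant.*
2. *If $\theta$ is fixed and some model is locked, the loose models have total share at most $e^{-c\ell}$ for small $\epsilon$. Moreover, for any $k_\epsilon\to\infty$, with probability tending to one a single locked model is used at every date between $k_\epsilon N$ and $e^{c\ell}$.*
3. *If $r$ is fixed and sufficiently small, and some model is locked, the share of the loose models tends to zero.*

*Proof.* A loose epoch has conditional mean length at most $\bar N=N+\epsilon^{-1}e^{C(1+\theta)}$. Since Proposition 4.1 holds at every date, these lengths have uniformly geometric tails for each $\epsilon$. The martingale strong law therefore applies. As $k\to\infty$, loose models occupy at most $k\bar N+o(k)$ dates of the first $k$ epochs, and each model is drawn at least $p_0k-o(k)$ times.

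In case (1), each share is at least $p_0N/\bar N$, which tends to $p_0$.

In cases (2) and (3), if some epoch never ends, its model is locked and the loose share is zero. Otherwise, Proposition 4.2 shows that eventually at least $p_0k/2$ of the first $k$ epochs are locked and longer than $e^{c\ell}$. The loose share is then at most $2\bar Ne^{-c\ell}/p_0$. This gives the share bound in (2), with a smaller $c$. It gives (3) as soon as $Cr^2<cr$.

Finally, the expected wait for the first locked epoch is at most $\bar N/p_0$. Markov's inequality and Proposition 4.2 complete the proof of (2). □

**4.4. A Ceiling on Durability.** With Gaussian shocks, the order $e^{c\ell}$ cannot be improved.

**Proposition 4.4.** *Suppose the shocks are i.i.d. $N(0,I)$, and $|g_{a_n}(\beta_n)|\le D$ from the start of testing until rejection, for a constant $D>0$. However the actions are chosen, $E\tau\le e^{(2D+o(1))\ell}$ as $\ell\to\infty$.*

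*Proof.* At any date before rejection, choose a unit vector $e$ with $e\cdot(\beta-b)\ge0$, and let $k=\lceil\ell/D\rceil$. Rejection occurs within $k$ periods if the next $k$ shocks sum to more than $\ell+Dk$ in direction $e$. This has probability $e^{-(2D+o(1))\ell}$. Repeat the attempt every $k$ periods. □

The skeptical model of Section 1.1 attains this bound, with $D$ arbitrarily close to $1/2$.

**4.5. Score Tests.** Let $\eta=\epsilon^\alpha$ with $0<\alpha<1$, the range of test gains in CK. Set $m_0=0$ and
$$m_n=(1-\eta)m_{n-1}+(\beta_{N+n}-\beta_{N+n-1})/\epsilon .$$
The *score test* rejects when $\eta|m_n|^2>\theta$.

**Proposition 4.5.** *Parts (1) and (2) of Proposition 4.3 hold for the score test, with $\ell=\sqrt{\theta/\eta}$.*

*Proof.* See Appendix A. □

## 5. The Linear Gaussian Case

This section uses the escape test. The agent chooses $x$ from a finite set $X\subset\mathbb R^d$ and observes
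$$z_{n+1}=\mu+Bx_n+v_{n+1},\qquad v_n\ \text{i.i.d. }N(0,I).$$
A model fixes a multiplier $\hat B$ and estimates the intercept in $z=\beta+\hat Bx+v$. Its policy maximizes $U_x(\beta)=\beta\cdot x-H(x)$, for a model-specific function $H$. For instance, a firm that sells quantities $x$ at prices $z$ has $H(x)$ equal to production cost less $x'\hat Bx$.

Let $L=\hat B-B$ and $\Pi(\beta)=\max_xU_x(\beta)$. Then
$$g_x(\beta)=\mu-Lx-\beta,\qquad G(\beta)=\mu-\beta-L\,\partial\Pi(\beta).$$

**Assumption 5.1.** *Either $L=0$, in which case the model is true, or the smallest eigenvalue $\lambda$ of $(L+L')/2$ is positive.*

For the firm, $\lambda>0$ means that it understates how much its sales depress prices. We do not require $L$ to be symmetric.

**5.1. Classification.** An equilibrium satisfies $\beta^*=\mu-Lx^*$ with $x^*\in\partial\Pi(\beta^*)$. One exists by Kakutani's theorem. If $\lambda>0$, it is unique. Indeed, the difference between two equilibria satisfies $0\le\Delta\beta\cdot\Delta x=-\Delta x'L\Delta x$, by monotonicity of $\partial\Pi$.

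Let $K=\partial\Pi(\beta^*)-x^*$, and let $\rho(K)$ be the radius of the largest ball about the origin contained in $K$. Define
$$W_0(y)=\max_{q\in K}q\cdot y,\qquad W_r(y)=\frac{\Pi(\beta^*+ry)-\Pi(\beta^*)}{r}-x^*\cdot y\quad(r>0).$$
Each $W_r$ is a maximum of finitely many affine functions. With $\rho=\rho(K)$ and $D=\operatorname{diam}X$, we have $\rho|y|\le W_r(y)\le D|y|$.

Measure $\beta-\beta^*$ in units of $r$, and time in units of $\ell$. Replacing the noise by a control $u\in L^2$ gives
$$\dot y=-ry-Lq+u,\qquad q(t)\in\partial W_r(y(t)).\tag{5.1}$$
When $u=0$, the case $r=1$ is (3.2) and the case $r=0$ is (3.3).

The function $s\mapsto W_r(y(s))-q(t)\cdot y(s)$ is minimized at $s=t$. Also, $q\cdot y\ge W_r(y)\ge\rho|y|$. Hence, almost everywhere,
$$\frac{d}{dt}W_r(y)=q\cdot\dot y\le-\lambda|q|^2+q\cdot u,\qquad\text{and }|q|\ge\rho\text{ if }y\ne0.\tag{5.2}$$

**Proposition 5.2.** *Under Assumption 5.1:*

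1. *The true model is loose. A false model is locked if $\rho(K)>0$, and loose if $K$ has empty interior. The remaining case occurs only for $\mu$ in a Lebesgue null set.*
2. *For small fixed $r$, every loose model has $\limsup_{\epsilon\to0}\epsilon\log E\tau\le r^2$. For the true model the limit is $r^2$.*

*Proof.* The looseness claims follow from the formula for $g_x$. If $\rho>0$ and $u=0$, (5.2) shows that $W_r$ falls at rate at least $\lambda\rho^2$ until $y=0$. Taking $r=1$ and $r=0$ gives (i) and (ii). Only finitely many points $\beta$ have a full-dimensional $\partial\Pi(\beta)$. In the remaining case, $\mu$ lies on the boundary of one of the corresponding polytopes $\beta+L\,\partial\Pi(\beta)$. Part (2) is proved in Appendix A. □

**5.2. The Rate Function of a Locked Model.** Define the escape cost
$$\kappa(r)=\inf\Big\{\tfrac12\int_0^T|u|^2dt:\ T>0,\ (5.1)\text{ holds},\ y(0)=0,\ |y(T)|=1\Big\}.\tag{5.3}$$

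**Proposition 5.3.** *Suppose $\lambda>0$ and $\rho(K)>0$. Let the radius $r_\epsilon$ converge to $r\in[0,\infty)$, with $\ell=r_\epsilon/\epsilon$ and $\ell/\log(1/\epsilon)\to\infty$. Then, uniformly in $\beta_0\in\mathcal B$,*
$$\ell^{-1}\log E\tau\to\kappa(r),\qquad \ell^{-1}\log\tau\to\kappa(r)\ \text{ in probability}.$$
*For all sufficiently small $r\ge0$,*
$$2\lambda\rho(K)\le\kappa(r)\le2\rho(LK)+r.\tag{5.4}$$
*If $L=\lambda I$, then $\kappa(r)=2\lambda\rho(K)+r$ for such $r$. If only $L+L'=2\lambda I$, then $\kappa(0)=2\lambda\rho(K)$.*

*Proof.* See Appendix C. □

The difficulty is that (5.3) lets the path choose its mixture $q$ wherever actions tie, while the algorithm has no such freedom. For nonsymmetric $L$ the drift need not be monotone, so the usual uniqueness argument for (5.1) is unavailable. We show that nearly optimal paths can be taken polygonal, and that each polygonal path is the only response to its own control.

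For fixed $r$, the rate function in CK's sense is $r\kappa(r)$. It is of order $r$, whereas the true model's is $r^2$. Thus, under Assumption 5.1, for almost every $\mu$ and all small $r$, *a model has a larger rate function than the truth if and only if it is locked*.

**Corollary 5.4.** *Fix $\theta$, and suppose every model satisfies Assumption 5.1 and is either loose or has $\lambda\rho(K)>0$. If one locked model has a strictly larger $\kappa(0)$ than every other locked model, it is dominant.*

*Proof.* Repeat the counting argument of Proposition 4.3. Use the limit in probability for this model, and the bounds on mean lifetimes for the others. The needed geometric tails are established in Appendix C. □

**5.3. Fit and Durability.** In equilibrium, the mean forecast error under action $x$ is $-L(x-x^*)$. If $x$ is a vertex of $\partial\Pi(\beta^*)$, then $L(x-x^*)$ is on the boundary of $LK$. By (5.4),
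$$\tfrac12|L(x-x^*)|^2\ge\kappa(0)^2/8.$$
The left side is the Kullback–Leibler divergence between the true and the predicted outcome distributions under $x$. A durable model must therefore fit badly at every such action. The example of Section 1.1 gives equality.

## 6. Applications

**6.1. Rounding the Policy Instrument.** Interest rates move in fixed increments, and goods are sold in lots. One might expect a fine grid to make locking unlikely. A finer grid does weaken each lock, but it also creates more points of indifference.

**Proposition 6.1.** *Fix $L$ with $\lambda>0$.*

1. *For every finite $X$ and every $H$, the set of $\mu$ at which the model is locked has Lebesgue measure $\det L\cdot\operatorname{vol}(\operatorname{conv}X)$.*
2. *Let $H(x)=\frac12x'\Gamma x$, with $\Gamma$ symmetric and positive definite. Let $Q$ be compact and convex with nonempty interior. Let $X_\Delta\subset Q$ be any finite set that comes within $\Delta$ of every point of $Q$. If $\mu$ is uniform on a box $O\subset(L+\Gamma)Q$, then*
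$$\lim_{\Delta\to0}\Pr(\text{the model is locked})=\frac{\det L}{\det(L+\Gamma)}.\tag{6.1}$$

*Proof.* The conjugate $\Pi^*$ is the convex envelope of $H|_X$. It is polyhedral with domain $\operatorname{conv}X$, so every $x$ in this domain belongs to some $\partial\Pi(\beta)$. There are only finitely many such sets. Hence almost every $x$ is interior to one of them. The corresponding $\beta=\beta(x)$ is unique by monotonicity, and lies in $\partial\Pi^*(x)$.

The map $x\mapsto\beta(x)+Lx$ sends these points onto the values of $\mu$ with $\rho(K)>0$. It is injective because equilibrium is unique. It is piecewise affine with Jacobian $\det L$. By Proposition 5.2, for any Borel set $O$,
$$\operatorname{vol}\{\mu\in O:\text{locked}\}=\det L\cdot\operatorname{vol}\{x\in\operatorname{conv}X:\beta(x)+Lx\in O\}.$$
Taking $O=\mathbb R^d$ proves (1).

For (2), let $x$ be interior to $Q$ and let $\Delta$ be small. For every unit vector $e$, a grid point lies within $\Delta$ of $x+2\Delta e$. So $x$ is in the convex hull of the grid points within $3\Delta$ of it. Since $H$ is convex and continuous, it follows that $\Pi^*\to H$ locally uniformly on the interior of $Q$. Subgradients of convex functions converge when the functions converge on an open set to a differentiable limit (Rockafellar (1970), Theorem 24.5). Thus $\beta(x)\to\Gamma x$. By dominated convergence, the last volume tends to $\operatorname{vol}(O)/\det(L+\Gamma)$. □

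If the agent can choose any point of $Q$, policy is Lipschitz in $\beta$ and the model is loose for every $\mu$. It then cannot dominate the truth at a fixed critical value. On a fixed fine grid, it dominates the truth as $\epsilon\to0$ with probability close to (6.1). When $d=1$ and $L=\Gamma$, that probability is one half.

**6.2. Stop and Go.** Return to Section 1.1, and add a model with $\gamma=3/2$. A model with multiplier $\gamma$ tightens when $\beta$ exceeds $t=(\gamma^2+1)/(2\gamma)$. Thus $H(x)=tx$ and $L=2-\gamma$. The model is locked when $0<\frac32-t<L$, and then
$$\kappa(0)=2\min\{\tfrac32-t,\ L-\tfrac32+t\}.$$
The table reports equilibrium fit and loss, along with lifetimes at a fixed critical value.

| $\gamma$ | Average KL divergence | Excess loss per period | Expected life under testing |
|---|---|---|---|
| $2$ (true) | $0$ | $0$ | $O(1/\epsilon)$ |
| $3/2$ | $5/288$ | $1/6$ | $e^{(1/6+o(1))\ell}$ |
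| $1$ | $1/8$ | $1/2$ | $e^{(1+o(1))\ell}$ |

Validation ranks these models in reverse order of both fit and welfare. Romer and Romer (2013) argue that pessimism about the power of monetary policy lay behind major mistakes of the Federal Reserve. The example shows one way such a belief could pass repeated stability tests.

## 7. Related Literature

The closest work is CK, which builds on the escape dynamics of Cho, Williams, and Sargent (2002); see also Williams (2019). These papers work with continuous mean dynamics. For smooth models, Proposition 4.1 is a quantitative form of what their diffusion approximations suggest.

Nyarko (1991) showed that a misspecified learner can alternate between actions forever. Esponda and Pouzo (2016) define the corresponding mixed equilibria, and Esponda, Pouzo, and Yamamoto (2021) study their stability through differential inclusions. In these papers the model is never tested. Ba (2021) lets the agent switch models by Bayes factors, and finds that robustness to all rivals requires a perfect equilibrium fit. Jin (2026) adds a selection by complexity among explanations that fit equally well. Under stability tests we find that misfit can be what protects a model.

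Concentration at scale $\epsilon$ is itself known in optimization. Extending Hajek (1982), Law, Walton, and Yang (2022) prove exponential concentration at sharp minima, including minima where $d$ constraints bind. Proposition 4.2 is of the same type. Its proof uses the fluid stability method of queueing theory (Dai (1995)) in place of a one-step drift condition. Law, Walton, and Yang give tail bounds and point to large deviations for the exact exponents. Proposition 5.3 identifies the exponent for our class. The Lyapunov function in Lemma 3.4 and (5.2) is Hofbauer's (1995). Lemma B.1 is a standard compactness argument, as in Benaïm, Hofbauer, and Sorin (2005).

For discontinuous dynamics, Dupuis, Ellis, and Weiss (1991) prove a general large deviations upper bound. Matching lower bounds are known for diffusions with one hyperplane of discontinuity (Boué, Dupuis, and Ellis (2000)) and for monotone multivalued drifts (Ren, Xu, and Zhang (2010)). They are also known for a class of lattice queueing systems (Dupuis and Ellis (1995)), whose treatment uses piecewise linear paths as well. Proposition 5.3 allows any polyhedral pattern of ties together with a nonsymmetric $L$. Its passage from path estimates to exit times follows Freidlin and Wentzell (1998).

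As far as we know, the selection results, Proposition 5.3 for nonsymmetric $L$, and formula (6.1) are new.

## 8. Concluding Remarks

Stable coefficients can mean that a model is right. They can also mean that its errors reverse sign whenever policy changes. In our framework, the second kind of stability is much stronger, and tests of coefficient stability select it.

Several cases remain open. Outside the linear class, a model may be neither loose nor locked, and we say nothing about such models. We have not treated endogenous regressors or estimated weighting matrices. Finally, Section 6.1 sends the gain to zero before refining the grid. The joint limit would show how coarse an instrument must be for locking to matter at a given gain.

## Appendix A. Proofs of Propositions 4.1, 4.5, and 5.2(2)

**Lemma A.1.** *For a loose model there is an $r_0>0$ with the following property. For every $b\in\mathbb R^d$ there is a unit vector $e$ such that $e\cdot g_a(b)\ge0$ for every action $a$ that is optimal somewhere within $r_0$ of $b$.*

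*Proof.* For large $|b|$, take $e=-b/|b|$. Suppose the claim fails for radii $r_k\to0$ and points $b_k$. Along a subsequence, $b_k\to b$ and the relevant set of actions is a fixed set $\mathcal A'$. By continuity, $\mathcal A'\subset\mathcal A(b)$. Since no suitable $e$ exists, the origin is interior to $\operatorname{conv}\{g_a(b_k):a\in\mathcal A'\}$. In the limit $0\in G(b)$, so $b$ is an equilibrium. But the points $g_a(b_k)$ lie in no hyperplane, which contradicts looseness. □

**Lemma A.2.** *There are $C,\delta_0>0$, depending only on Assumption 3.2, with the following property. Let $e$ be a unit vector known at date $0$, let $\xi_n$ be adapted, and let $\tau$ be a stopping time. Suppose $0<\delta\le\delta_0$, and that whenever $n<\tau$,*
$$|\xi_n|\le\ell,\qquad \xi_{n+1}-\xi_n\ge e\cdot v_{n+1}-\delta.$$
*Then $E_0\tau\le C\delta^{-2}e^{C\delta\ell}$.*

*Proof.* We may assume $\tau\ge1$. Choose $k_0>0$ with $\sigma^2k_0^2/4-k_0=2$, and put $t=k_0\delta$. Use $e^x\ge1+x+x^2/2+x^3/6$ and the uniform bound on third moments. For small $\delta$,
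$$E_n\exp[t(e\cdot v_{n+1}-\delta)]\ge(1-k_0\delta^2)(1+\sigma^2t^2/4)\ge1+\delta^2.$$
For $n<\tau$, let $f_n=\exp[t(\xi_n-\ell)]$, which lies in $[e^{-2t\ell},1]$. Let $\tilde f_{n+1}=f_n\exp[t(e\cdot v_{n+1}-\delta)]$. Then $\tilde f_n\le f_n$ for $1\le n<\tau$. With $\nu=\tau\wedge k$ and $k\ge1$, this gives
$$\sum_{n<\nu}(\tilde f_{n+1}-f_n)\le\tilde f_\nu\le e^{t|v_\nu|}.$$
The left side has mean at least $\delta^2e^{-2t\ell}E_0\nu$. For the right side,
$$E_0e^{c_0|v_\nu|}\le E_0\sum_{n=1}^{\nu}e^{c_0|v_n|}\le C_0E_0\nu.$$
Let $p=t/c_0$, which is at most $1/2$ for small $\delta_0$. Jensen's inequality gives $\delta^2e^{-2t\ell}E_0\nu\le(C_0E_0\nu)^p$. Hence
$$E_0\nu\le C_0(\delta^{-2}e^{2t\ell})^{1+2p}.$$
The factor $\delta^{-4p}$ is bounded, since $p$ is proportional to $\delta$. Let $k\to\infty$. □

*Proof of Proposition 4.1.* Take $e$ from Lemma A.1, and let $\xi_n=e\cdot(\beta_n-b)/\epsilon$. Before rejection, $|\xi_n|\le\ell$ and $e\cdot g_{a_n}(\beta_n)\ge-\Lambda r$. Apply Lemma A.2 from the current date with $\delta=\Lambda\max\{r,\sqrt\epsilon\}$, reducing $r_0$ if necessary. Then $\delta^{-2}\le1/\epsilon$ and $\delta\ell\le\Lambda(1+\theta)$. □

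*Proof of Proposition 4.5.* Consider a loose model at any date before rejection, and apply Lemma A.1 at its current estimate. Each increment of $\beta$ equals $\epsilon(m_n-m_{n-1}+\eta m_{n-1})$. While $|m|\le\ell$, the estimate therefore moves by at most $\epsilon\ell(2+\eta n)\le3\eta\ell$ in $n\le1/\epsilon$ periods. This distance tends to zero.

Apply Lemma A.2 to $\xi=e\cdot m$, with $\delta=(1+3\Lambda)\eta\ell$. The remaining life, truncated at $\lfloor1/\epsilon\rfloor$, has mean at most $C/\eta$. The truncation binds with probability $O(\epsilon/\eta)=o(1)$. Restarting whenever it binds shows that the untruncated mean is at most $2C/\eta$.

For a locked model, let $Y_n=(\beta_{N+n}-\beta^*)/\epsilon$. Summation by parts gives
$$m_n=Y_n-(1-\eta)^{n-1}Y_0-\eta\sum_{k=1}^{n-1}(1-\eta)^{n-1-k}Y_k .$$
Thus $|m_n|\le2\max_{k\le n}|Y_k|$. Proposition 4.2, with $r=\epsilon\ell$, shows that the model survives $e^{c\ell}$ periods with probability at least $1-e^{-c\ell}$. The proof of Proposition 4.3 now applies. □

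*Proof of Proposition 5.2(2).* Take $e$ from Lemma A.1 at $b=\beta^*$, and let $\xi_n=e\cdot(\beta_n-\beta^*)$. Before rejection, $\xi_n\ge-r$ and $\xi_{n+1}\ge(1-\epsilon)\xi_n+\epsilon\,e\cdot v_{n+1}$. Rejection therefore occurs within $k=\lceil T/\epsilon\rceil$ periods if
$$\epsilon\sum_{j=1}^k(1-\epsilon)^{k-j}e\cdot v_{n+j}>r(1+e^{-T}).$$
The left side is centered normal, with variance asymptotic to $\epsilon(1-e^{-2T})/2$. Repeated attempts give
$$\limsup\epsilon\log E\tau\le r^2\frac{(1+e^{-T})^2}{1-e^{-2T}}.$$
Let $T\to\infty$.

For the true model and $n\ge N$, the vector $\beta_n-\mu$ is normal given $\beta_0$. Its mean is $o(1)$, and its covariance is at most $\epsilon I/(2-\epsilon)$. It lies outside the ball of radius $r$ with probability at most $e^{-(r^2-o(1))/\epsilon}$. A union bound over dates gives the matching lower bound. □

## Appendix B. Proof of Proposition 4.2

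Let $Y_n=(\beta_n-\beta^*)/\epsilon$ and $S_n=v_1+\dots+v_n$. For a scale $R$, let $y^R$ and $w^R$ be the piecewise linear paths that equal $Y_n/R$ and $S_n/R$ at time $n/R$. For $r>0$, put $G_r(y)=G(\beta^*+ry)$. The next lemma is deterministic.

**Lemma B.1.** *Consider a sequence of trajectories of (3.1) with $R\to\infty$ and $\epsilon R\to r\in[0,\infty)$. Suppose $y^R(0)$ is bounded and $w^R\to w$ uniformly on $[0,T]$. Then a subsequence of $y^R$ converges uniformly to a path $y$ such that $y-w$ is Lipschitz and $\frac d{dt}(y-w)\in G_r(y)$ almost everywhere.*

*Proof.* Since $|g_a(\beta_n)|\le C+\Lambda\epsilon|Y_n|$, Gronwall's inequality gives
$$|Y_n|\le\big(|Y_0|+Cn+\max_{k\le n}|S_k|\big)e^{\Lambda\epsilon n}.\tag{B.1}$$
So the paths $y^R-w^R$ are uniformly Lipschitz. Along a subsequence they converge uniformly, and their derivatives converge weakly in $L^2$.

The derivative at $t$ is $g_a(\beta^*+\epsilon R\hat y^R)$, where $\hat y^R\to y(t)$ and $a$ is optimal at that point. Its distance from $G_r(y(t))$ tends to zero. For $r>0$, this follows from continuity. For $r=0$, an action $a$ that recurs along the sequence lies in $\mathcal A(\beta^*)$. For each $a'\in\mathcal A(\beta^*)$, divide $U_a-U_{a'}\ge0$ by $\epsilon R$ and take limits. This gives $(\nabla U_a-\nabla U_{a'})(\beta^*)\cdot y(t)\ge0$, as (3.3) requires.

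Since $G_r(y(t))$ is closed and convex, Mazur's lemma completes the proof. □

Take an integer $T$ as in Definition 3.3(ii). There are $\chi,r_0,R_0>0$ and $C_1\ge1$ such that, for every integer $R$ with $R_0\le R\le r_0/\epsilon$,
$$|Y_0|\le R,\ \max_{n\le TR}|S_n|\le\chi R\quad\Longrightarrow\quad|Y_{TR}|\le R/2,\ \max_{n\le TR}|Y_n|\le C_1R.\tag{B.2}$$
The second conclusion follows from (B.1). If the first failed along a sequence with $\chi,r_0\to0$ and $R_0\to\infty$, Lemma B.1 would give a solution of (3.3) with $|y(0)|\le1$ and $|y(T)|\ge1/2$. This is impossible.

Assumption 3.2 gives $E_n\exp(t\,e\cdot v_{n+1})\le\exp(Ct^2)$ for small $t$ and unit $e$. By Doob's inequality, the noise condition in (B.2) fails with conditional probability at most $2de^{-c_1R}$, from any starting date.

By Definition 3.3(i), there is a $T_1$ at which all mean paths from $\mathcal B$ are within $r_0/4$ of $\beta^*$. Apply Lemma B.1 with $R=1/\epsilon$, together with the same noise bound. It follows that $|\beta_n-\beta^*|\le r_0/2$ at $n=\lfloor T_1/\epsilon\rfloor$, except with probability $2de^{-c_2/\epsilon}$.

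From that date, apply (B.2) in successive stages. Start with the largest power of two not exceeding $r_0/\epsilon$. Halve $R$ after each stage until it reaches $\underline R$, the largest power of two not exceeding $\ell/(2C_1)$. Then keep $R=\underline R$.

The halving stages take $O(1/\epsilon)$ periods in total, so they end before date $N$. Afterwards $|Y_n|\le\ell/2$ as long as no stage fails. The probability of any failure through date $N+e^{c\ell}$ is at most
$$2de^{-c_2/\epsilon}+2d(\epsilon^{-2}+e^{c\ell})e^{-c_1\ell/(4C_1)}.$$
Since $\log(1/\epsilon)=o(\ell)$ and $\ell\le r_0/\epsilon$, this is below $e^{-c\ell}$ when $c$ and then $\epsilon$ are small. □

## Appendix C. Proof of Proposition 5.3

Write $W=W_r$ and $\kappa=\kappa(r)$, and call $\frac12\int|u|^2$ the *cost* of a solution of (5.1). Here $G_r(y)=-ry-L\,\partial W(y)$. Solutions exist for every control, by Lemma B.1 applied to a discretization of $\int u$.

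We use Mogulskii's theorem (Dembo and Zeitouni (1998), Section 5.1). It says that $w^\ell$ satisfies a large deviations principle in the uniform norm on $[0,T]$, with speed $\ell$. The rate function is $\frac12\int|\dot w|^2$ on absolutely continuous paths from the origin, is infinite elsewhere, and has compact level sets.

Inequality (5.2) has two consequences for solutions that start in the unit ball.

(a) If $u=0$, then $y(t)=0$ for $t\ge T_0:=D/(\lambda\rho^2)$.

(b) If $y$ avoids the origin on $(0,T]$, its cost is at least $\lambda^2\rho^2T/2-\lambda D$. This follows from $q\cdot u\le\lambda|q|^2/2+|u|^2/(2\lambda)$.

Call a solution *polygonal* if its time interval splits into finitely many closed pieces on each of which $y$ is affine, $q$ is constant, and $q\in\partial W(y(t))$ throughout.

(c) Two points of a fixed bounded set, at distance $\Delta$, can be joined by a polygonal solution of cost at most $C\Delta$. To see this, traverse the segment at unit speed. It splits into finitely many pieces on each of which one affine part of $W$ is active. Take $q$ to be the gradient of that part. The control $u=\dot y+ry+Lq$ is then bounded.

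**Lemma C.1.** *For each $\delta>0$ there is a polygonal solution from the origin to a point with $|y|>1$ whose cost is at most $\kappa+\delta$.*

*Proof.* Take a solution on $[0,T]$ that is admissible in (5.3) and costs at most $\kappa+\delta/2$. Let $F(t)=\partial W(y(t))$. This map takes finitely many values, and $F(s)\subset F(t)$ for $s$ near $t$.

Fix $\zeta>0$. Call $[t,t']$ *good* if $F(t')=F(t)$, if $F(s)\subset F(t)$ throughout the interval, and if $y$ oscillates by at most $\zeta$ on it. A set of reals has only countably many points that are isolated from the right. Applying this to each level set of $F$, all but countably many $t$ begin arbitrarily short good intervals. By Vitali's covering theorem, finitely many disjoint good intervals cover $[0,T]$ up to measure $\zeta$.

On each good interval, replace $y$ by its chord and $q$ by its average $\bar q$. Then $\bar q\in F(t)=F(t')$. The set of points at which $\bar q$ is a subgradient is convex, so it contains the chord. The new control differs from the average of $u$ on the interval by at most $r\zeta$. By Jensen's inequality, its $L^2$ norm over all good intervals is at most $\|u\|_2+r\zeta\sqrt T$.

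The gaps between good intervals have total displacement at most $\sqrt\zeta\,\|\dot y\|_2$. Bridge them using (c), and add a final outward segment of length $\zeta$. The terminal time is free, so the pieces can be concatenated. For small $\zeta$, the total cost is at most $\kappa+\delta$. □

**Lemma C.2.** *A polygonal solution is the only solution of (5.1) with its initial point and its control.*

*Proof.* Let $y$ be polygonal, and let $\tilde y$ be another solution, with subgradients $q(t)$. Suppose $[0,s]$ is the longest initial interval on which they agree, and that $s$ is before the terminal time.

Choose $h>0$ so small that on $[s,s+h]$ the path $y$ has constant velocity $p$ and constant subgradient $\bar q$, and $\partial W(\tilde y(t))\subset\partial W(y(s))$. Then $q(t)$ is a subgradient at $y(s)$, and $\bar q$ is one at $y(s)+hp$. Monotonicity gives $(q-\bar q)\cdot p\le0$. It also gives $(q-\bar q)\cdot(\tilde y-y)\ge0$.

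Define
$$J(t)=W(\tilde y(t))-W(y(s))-\bar q\cdot(\tilde y(t)-y(s)).$$
Then $J\ge0$ and $J(s)=0$. Almost everywhere,
$$\dot J=(q-\bar q)\cdot\big[p-r(\tilde y-y)-L(q-\bar q)\big]\le-\lambda|q-\bar q|^2.$$
Hence $q=\bar q$ almost everywhere on $[s,s+h]$. It follows that $\frac d{dt}(\tilde y-y)=-r(\tilde y-y)$, so $\tilde y=y$ on this interval. This contradicts the choice of $s$. □

*Upper bound on $\tau$.* Let $u$ be zero on $[0,T_0]$, followed by the control from Lemma C.1. Let $T$ be the total duration, and let $w=\int u$. By (a) and Lemma C.2, every solution with this control that starts in the unit ball ends at the same point outside it.

Lemma B.1 therefore yields a $\chi>0$ such that, for small $\epsilon$, the event $\|w^\ell-w\|_\infty<\chi$ forces rejection within $\lceil T\ell\rceil$ periods from every state in the acceptance region. By Mogulskii's theorem, this event has probability at least $e^{-(\kappa+2\delta)\ell}$. Repeated attempts show that $\tau$ has geometric tails and that
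$$E\tau\le\lceil T\ell\rceil e^{(\kappa+2\delta)\ell}.$$
Markov's inequality gives the corresponding bound in probability.

*Lower bound on $\tau$.* By (5.2), $\frac d{dt}W(y)\le|u|^2/(4\lambda)$. Hence $\kappa\ge2\lambda\rho>0$, which is the first inequality in (5.4).

Fix $0<\delta<\kappa/4$. By (c), there is a $\zeta\in(0,1)$ such that any solution from $|y|\le\zeta$ to the unit sphere costs at least $\kappa-\delta$. By (b), there is a $T$ such that avoiding the origin on $(0,T]$ costs at least $\kappa$. Let $\Omega$ be the compact set of noise paths on $[0,T]$ with rate at most $\kappa-2\delta$.

There is a $\chi>0$ with the following property for small $\epsilon$. If $|Y_0|\le\zeta\ell$ and $w^\ell$ is within $\chi$ of $\Omega$, then $|Y_n|\le\ell$ for all $n\le T\ell$, and $|Y_n|\le\zeta\ell$ for some $1\le n\le T\ell$. Otherwise, compactness of $\Omega$ and Lemma B.1 would give a solution of cost at most $\kappa-2\delta$ that starts in $|y|\le\zeta$ and either reaches the unit sphere or avoids the origin. Both are impossible.

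By Mogulskii's theorem, $w^\ell$ fails to be within $\chi$ of $\Omega$ with probability at most $e^{-(\kappa-3\delta)\ell}$. Each return to the small ball takes at least one period. Therefore
$$\Pr(\tau\le n)\le\Pr(|Y_N|>\zeta\ell)+ne^{-(\kappa-3\delta)\ell}.$$
The first term tends to zero uniformly in $\beta_0$, by Proposition 4.2 with radius $\min\{\zeta r_\epsilon,r_0\}$. Hence $\tau>e^{(\kappa-4\delta)\ell}$ with probability tending to one. Since $\delta$ is arbitrary, both limits in the proposition follow.

*Evaluating $\kappa$.* Let $r$ be small enough that $\partial W(y)\subset K$ on the unit ball. Put $\rho_L=\rho(LK)$, and choose a unit vector $e$ with $e\cdot Lq\le\rho_L$ for all $q\in K$. Let $\dot\psi=\rho_L+r\psi$ with $\psi(0)=0$, and use the control $u=2\dot\psi e$. While $|y|\le1$,
$$\frac d{dt}(e\cdot y-\psi)\ge-r(e\cdot y-\psi).$$
So a solution from the origin reaches the unit sphere no later than $\psi$ reaches 1. Its cost is at most $2\int_0^1(\rho_L+r\psi)\,d\psi=2\rho_L+r$. This completes (5.4).

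If $L=\lambda I$, let $\Phi(y)=r|y|^2/2+\lambda W(y)$ and $f=ry+\lambda q$. Then $\frac d{dt}\Phi(y)=f\cdot(u-f)\le|u|^2/4$. Thus $\kappa\ge r+2\lambda\rho$, which matches the upper bound.

Finally, suppose $r=0$ and $L+L'=2\lambda I$. Start from a unit vector at which $W_0=\rho$, and solve $\dot y=-L'q$ with $q\in\partial W_0(y)$. Along this path $\frac d{dt}W_0(y)=-\lambda|q|^2$, so it reaches the origin in finite time. Its time reversal solves (5.1) with $u=(L+L')q=2\lambda q$. The cost is $2\lambda^2\int|q|^2=2\lambda\rho$, which matches the lower bound. □
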